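# Dimension-free risk bounds for hard margin classification with Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian kernel classifier that fits noisy labels with a fixed margin has a nearly exponentially large norm, so margin bounds say nothing about its risk. Does it still obey a guarantee like that of the nearest neighbor rule, whose limiting risk is controlled by the Bayes risk $\mathcal R^*$ alone? We answer this question for the hard margin support vector machine. For every dimension $d$, every fixed kernel width and every bounded input density on a cube, its limiting risk is at most $C\mathcal R^*\log(e/\mathcal R^*)+Ce^{-cd}$ and at most $C(\mathcal R^*)^\gamma$, where $C,c,\gamma$ are absolute constants. No smoothness or margin condition is needed. The same bounds hold for the fraction of support vectors, and they come from a generalization bound that depends on the data only through the norm of the classifier.

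## 1 Introduction

Classifiers are often trained until they make no error on the sample, even when some labels are wrong. Classical theory advises against this, yet such classifiers frequently predict well. Kernel machines are a natural place to study the discrepancy, since they can fit any labels and are defined by convex programs.

Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space of the Gaussian kernel
$$G_\sigma(x,x')=\exp\{-|x-x'|^2/\sigma^2\}.$$
Given a sample $\mathbf z=(x_i,y_i)_{i=1}^m$ with $y_i=\pm1$, the hard margin support vector machine (SVM) is
$$f_{\mathbf z}=\arg\min\{\|f\|_\sigma:\ f\in\mathcal H_\sigma,\ y_if(x_i)\ge1,\ i=1,\dots,m\}.\tag{1}$$
It is also the limiting direction of gradient descent on the unregularized kernel logistic loss [23].

### 1.1 Problem setting

Belkin, Ma and Mandal [4] proved that, under label noise, every function feasible for (1) has norm at least $Ae^{Bm^{1/d}}$ with high probability. They observed that no known bound gives such a classifier a value between the Bayes risk and $1$, and they questioned whether a complexity-based bound of this kind exists. As a model for the missing theory they named the theorem of Cover and Hart [8], by which the limiting risk of the nearest neighbor rule is at most $2\mathcal R^*$.

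That theorem is useful largely because it does not involve the dimension. A guarantee with a constant such as $2^d$ is already empty at one percent noise when $d=6$. We therefore ask: is the limiting risk of (1) bounded by a function of $\mathcal R^*$ that vanishes at $0$ and is the same in all dimensions?

### 1.2 Related work and our contribution

Learning rates for Gaussian SVMs are known when both the width and a regularization parameter are tuned [25]. Margin bounds for the hard margin SVM, including the recent sharp ones in [12], are polynomial in the norm and diverge under noise. Other analyses let the dimension grow with the sample size [19].

In fixed dimension, the results on kernel interpolation mostly concern least squares. Laplace kernel interpolation is inconsistent [21], and calculations based on a Gaussian universality ansatz find that Gaussian kernel interpolation overfits catastrophically [16, 18]. *Tempered* overfitting [16], in which the limiting risk vanishes with the noise, has been proved for other classifiers, such as minimum description length rules [17] and singular Nadaraya–Watson rules [1]. We know of no published result of this type for (1).

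We answer the question affirmatively. The proof shows that the risk of (1) is at most the number of coefficients, per example, of a polynomial that separates the sample with a quantitative margin. It then shows that in high dimension $O(\mathcal R^*\log(1/\mathcal R^*))$ coefficients per example suffice, whatever the input density.

### 1.3 Organization

Section 2 fixes notation, states the main theorem and compares it with earlier work. Section 3 contains the proof.

## 2 Generalization capability of hard margin classification

### 2.1 A short review of binary classification

Let $X=[0,1]^d$; any bounded input set reduces to this case by translation and scaling. The examples are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. We assume that the marginal $\rho_X$ has a density bounded by some $c_0<\infty$. To exclude a trivial case, we also assume that both labels have positive probability.

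The risk of $f$ is $\mathcal R(f)=\rho\{yf(x)\le0\}$. Its minimum $\mathcal R^*$ is attained by a Bayes classifier $f_c:X\to\{-1,1\}$.

The inputs are almost surely distinct. Hence (1) has a unique solution, with a unique expansion $f_{\mathbf z}=\sum_ia_iy_iG_\sigma(x_i,\cdot)$ in which $a_i\ge0$. The support vectors are indexed by $S_{\mathbf z}=\{i:a_i>0\}$, and $f_{\mathbf z}(x_i)=y_i$ for $i\in S_{\mathbf z}$.

### 2.2 Risk analysis

We measure the norm on a logarithmic scale by
$$\Lambda_{\mathbf z}=\frac{2\log\|f_{\mathbf z}\|_\sigma}{L_m\log L_m},\qquad L_m=(d!\,m)^{1/d}.$$
Since $\|f_{\mathbf z}\|_\sigma\ge1$, we have $\Lambda_{\mathbf z}\ge0$.

**Theorem 1.** *There are absolute constants $C,c,\gamma>0$ such that, for every $d\ge1$, every $\sigma>0$ and every $\rho$ as above,*
$$\limsup_{m\to\infty}\mathbf E\,\mathcal R(f_{\mathbf z})\le\limsup_{m\to\infty}\frac{\mathbf E|S_{\mathbf z}|}{m}\le\limsup_{m\to\infty}\mathbf E\min\{1,\Lambda_{\mathbf z}^d\}\tag{2}$$
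*and*
$$\limsup_{m\to\infty}\mathbf E\min\{1,\Lambda_{\mathbf z}^d\}\le\min\Big\{C\mathcal R^*\log\frac e{\mathcal R^*}+Ce^{-cd},\ \ 2^d\mathcal R^*,\ \ C(\mathcal R^*)^\gamma\Big\}.\tag{3}$$

### 2.3 Remarks

#### 2.3.1 Role of the dimension

The first bound in (3) is the main assertion. The second is much easier, and it covers the range in which $\mathcal R^*$ is exponentially small in $d$. Together they give the third, so the overfitting of (1) is at worst tempered, uniformly in $d$, $\sigma$ and $c_0$.

The limit $m\to\infty$ is taken first. We do not claim that the convergence is uniform in $d$, and we have not optimized the constants.

#### 2.3.2 Role of the norm

Inequality (2) is an asymptotic generalization bound in terms of the norm. By (3), its value lies between $\mathcal R^*$ and $C(\mathcal R^*)^\gamma$. Thus the norm remains informative for the minimum norm classifier, although it is nearly exponentially large.

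#### 2.3.3 Sharpness

Gardner's replica calculation [11] predicts that a perceptron with independent features needs order $p\log(1/p)$ weights per example to store random labels with minority fraction $p$. This suggests that the first bound in (3) has the right order as $d\to\infty$. We do not prove a matching lower bound.

### 2.4 Comparisons

#### 2.4.1 Bounds that depend weakly on the norm

The fat shattering dimension of a ball of $\mathcal H_\sigma$ is polylogarithmic in its radius [3]. Weak dependence on the radius allows one to use a very wasteful comparison function, as is done for coefficient regularization in [14]. Here the leading constant must also be exact, because a factor $C$ in $\Lambda_{\mathbf z}$ would cost $C^d$ in the risk.

#### 2.4.2 Separating sparse labels

One can isolate a finite set by squaring a polynomial that vanishes on it, as for neighborly embeddings [13]. Squaring multiplies the number of coefficients by $2^d$, so for the first bound in (3) we use it only on a fraction $d^{-\Omega(d)}$ of the sample.

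The remaining task resembles the construction of a dual certificate in compressed sensing [7]. The usual logarithmic loss would reintroduce the dimension here. We avoid it by analyzing a truncation iteration, of the kind used in [15], through Gaussian concentration. Our splitting of a random sign into two uniform variables is an elementary analogue of the Gaussian decompositions in [22].

#### 2.4.3 General input densities

The weight in Lemma 2 comes from radial isotropic position [10, 26], known in geometry as a balanced metric. The commutator estimate in that lemma is familiar from orthogonal polynomial ensembles [5]. We show that the balanced kernel is locally translation invariant. The Brunn–Minkowski inequality then lets us double the degree without wasting coefficients, and doubling makes the weight itself a polynomial.

## 3 Proof of Theorem 1

### 3.1 Error decomposition

Let $\Pi_L$ be the space of real polynomials of total degree at most $L$. For integer $L$, its dimension is at least $(L+1)^d/d!$ and is asymptotic to $L^d/d!$. We write $\|\cdot\|_\infty$ for the supremum norm on $X$. The following Remez inequality is due to Brudnyi and Ganzburg [6].

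**Lemma 1.** *If $P\in\Pi_L$, $L\ge1$, and $E\subset X$ has Lebesgue measure $|E|>0$, then $\|P\|_\infty\le(4d/|E|)^L\sup_E|P|$. In particular, for $P\ne0$ and $t>0$,*
$$\rho_X\{|P|\le t^L\|P\|_\infty\}\le4dc_0t.$$

For $a,b,K>0$, let $\mathcal A$ be the event that some nonzero polynomial $P$ of degree at most $aL_m$ satisfies
$$y_iP(x_i)\ge e^{-KL_m}\|P\|_\infty\quad\text{for all but at most }b^dm\text{ indices }i.$$
For $\varepsilon>0$, define the approximation, sample and hypothesis errors by
$$\mathcal D(m)=\mathbf P(\mathcal A^c),\qquad\mathcal S(m)=\mathbf E\big(|S_{\mathbf z}|/m-\Lambda_{\mathbf z}^d\big)_+,\qquad\mathcal P(m)=\mathbf P\big(\mathcal A\cap\{\Lambda_{\mathbf z}>a+2b+\varepsilon\}\big).$$

**Proposition 1.** *If $\mathbf z'$ is a sample of size $m-1$, then*
$$\mathbf E\mathcal R(f_{\mathbf z'})\le\mathbf E|S_{\mathbf z}|/m\le\mathbf E\min\{1,\Lambda^d_{\mathbf z}\}+\mathcal S(m),$$
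$$\mathbf E\min\{1,\Lambda^d_{\mathbf z}\}\le(a+2b+\varepsilon)^d+\mathcal D(m)+\mathcal P(m).$$

*Proof.* Removing an example outside $S_{\mathbf z}$ leaves the solution unchanged. Exchangeability therefore gives the first inequality, which is the classical leave-one-out bound [27]. The others follow from the definitions. ∎

### 3.2 Approximation error estimation

Lemmas 2 and 3 construct well spread polynomial features, and Lemmas 4 and 5 fit sparse random labels with them.

Fix a probability density $v\in C_c^\infty((0,1)^d)$, and write $v$ also for the corresponding measure.

**Lemma 2.** *Let $\ell\ge1$ and $D=\dim\Pi_\ell$. There is a basis $g=(g_1,\dots,g_D)$ of $\Pi_\ell$ such that*
$$\omega=|g|>0,\qquad\bar g=g/\omega,\qquad k(x,x')=\langle\bar g(x),\bar g(x')\rangle$$
*have the following properties, with $C_v$ independent of $\ell$.*

*(i) $\int\bar g\bar g^Tv=I/D$.*

*(ii) $\int_X|\partial_j\bar g(x+h)|\,dx\le\pi\ell$ for all $h\in\mathbf R^d$ and $j\le d$.*

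*(iii) For $|h|\le1$ there is an orthogonal matrix $O_h$ with*
$$\int|\bar g(x+h)-O_h\bar g(x)|^2v(x)\,dx\le C_v\ell|h|^2.$$

*(iv) For all $R>0$,*
$$D\iint_{|x-x'|>R/\ell}k(x,x')^2v(x)v(x')\,dx\,dx'\le C_v/R.$$

*Proof.* (i) Start from any basis $g^0$ and minimize $\int\log|Tg^0|\,v$ over matrices with $\det T=1$. By Lemma 1, $\int\log|\langle w,g^0\rangle|v$ is bounded below uniformly over unit vectors $w$. The objective is therefore at least $\log\|T\|$ minus a constant, and a minimizer exists.

For $g=Tg^0$, stationarity gives $\int\langle\bar g,M\bar g\rangle v=0$ whenever $\operatorname{tr}M=0$. This is (i). Also $\omega>0$ everywhere, because $1\in\Pi_\ell$.

(ii) The length of a spherical curve is $\pi$ times the expected number of its intersections with a uniformly random hyperplane through the origin [9]. For the restriction of $\bar g$ to a line, that number is at most $\ell$. Integrate over parallel lines.

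(iii) Translation is unipotent on $\Pi_\ell$, so $g(x+h)=Ag(x)$ with $\det A=1$. Write the polar decomposition as $A=O_hM$, and put
$$\Gamma(x)=\log|M\bar g(x)|-\langle\bar g(x),(\log M)\bar g(x)\rangle.$$
Jensen's inequality gives $\Gamma\ge0$ and
$$\langle\bar g(x+h),O_h\bar g(x)\rangle=\frac{\langle\bar g,M\bar g\rangle}{|M\bar g|}\ge e^{-\Gamma}\ge1-\Gamma.$$
Thus the integral in (iii) is at most $2E(h)$, where $E(h)=\int\Gamma v\ge0$. By (i) and $\operatorname{tr}\log M=0$,
$$E(h)=\int\big(\log\omega(x+h)-\log\omega(x)\big)v(x)\,dx.$$
Consequently,
$$E(h)\le E(h)+E(-h)=\int\log\omega(x)\,[v(x+h)+v(x-h)-2v(x)]\,dx.$$

On each line parallel to $h$, the bracket has bounded support, integral zero and size $O(|h|^2)$. On that line, $2\log\omega$ is a constant plus at most $2\ell$ terms $\log|t-z|$ with $z\in\mathbf C$. These terms have bounded mean oscillation, uniformly in $z$. This proves (iii).

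(iv) By (i), $Dk$ is the kernel of the orthogonal projection $\mathsf P$ of $L^2(v)$ onto $\Pi_\ell/\omega$. Write $2x_1-1=\cos\vartheta$ and $q_j(x)=\cos j\vartheta$. This is a polynomial of degree $|j|$, bounded by $1$ on $X$.

The operator $(I-\mathsf P)q_j\mathsf P$ has norm at most $1$ and vanishes on $\Pi_{\ell-|j|}/\omega$, so its rank is at most $d|j|D/\ell$. Computing its Hilbert–Schmidt norm gives
$$D\iint(q_j(x)-q_j(x'))^2k(x,x')^2v(x)v(x')\,dx\,dx'\le2d|j|/\ell.\tag{4}$$
Now
$$(q_j(x)-q_j(x'))^2=1+\tfrac12(\cos2j\vartheta+\cos2j\vartheta')-\cos j(\vartheta+\vartheta')-\cos j(\vartheta-\vartheta').$$

Average over $|j|<J$ with the Fejér weights $(1-|j|/J)/J$. The average of $\cos jt$ lies between $0$ and $(J\sin(t/2))^{-2}$, and $|\sin((\vartheta\pm\vartheta')/2)|\ge|x_1-x_1'|$. Hence the average of the last display is at least $1/2$ when $|x_1-x_1'|\ge2/J$. By (4), this region has mass at most $4dJ/\ell$ under $Dk^2\,v\otimes v$.

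Apply this to every coordinate with $J=\lceil2\sqrt d\,\ell/R\rceil$. This proves (iv) for $R\le\sqrt d\,\ell$. For larger $R$ the integral is zero. ∎

Let $N=\dim\Pi_{2\ell}$, and let $\xi=(\xi_1,\dots,\xi_N)$ be an orthonormal basis of $\Pi_{2\ell}/\omega^2$ in $L^2(v)$. This space contains the constant function $1$, because $\omega^2\in\Pi_{2\ell}$.

Call a random vector $u$ *spread* if it takes values in a set $\mathcal U$ of unit vectors of $\mathbf R^N$ and
$$\mathbf Euu^T\preceq\frac2NI,\qquad\sup_{u'\in\mathcal U}\mathbf E|\langle u,u'\rangle|^q\le\frac3N\Big(\frac eq\Big)^{d/2}\quad\text{for }q\in\{4,\sqrt d,d^{20}\}.\tag{5}$$

**Lemma 3.** *Let $d\ge4$. There are sets $X_\ell\subset X$ with $v(X_\ell)\to1$ such that, for large $\ell$, we have $0.9\le|\xi|^2/N\le1.1$ on $X_\ell$, and $\xi(x)/|\xi(x)|$ is spread when $x$ is drawn from $v$ conditioned on $X_\ell$.*

*Proof.* Draw $x_\ell$ from $v$ and set
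$$k_\ell(s,s')=k(x_\ell+s/\ell,x_\ell+s'/\ell),\qquad\phi_\ell(s)=k_\ell(0,s),\qquad j_\ell(s)^2=D\ell^{-d}v(x_\ell+s/\ell),$$
with $j_\ell\ge0$. We have $|k_\ell|\le1$. By Lemma 2(i), for every $s$,
$$\int k_\ell(s,s')^2j_\ell(s')^2ds'=1,\qquad\int\phi_\ell(s')k_\ell(s,s')j_\ell(s')^2ds'=\phi_\ell(s).\tag{6}$$

*Step 1: the local limit.* By Lemma 2(ii) and Rellich's theorem, the laws of $\phi_\ell$ are tight in $L^2_{\rm loc}$. Apply Lemma 2(iii) with $h=s/\ell$ at the points $x_\ell$ and $x_\ell+(s'-s)/\ell$. The law of the second point tends to $v$ in total variation. It follows that $k_\ell(s,s')-\phi_\ell(s'-s)\to0$ in $L^2_{\rm loc}$, in probability.

By Skorokhod's theorem, every subsequence has a further subsequence along which we may assume that, almost surely,
$$x_\ell\to x,\qquad\phi_\ell\to\phi,\qquad k_\ell(s,s')\to\phi(s'-s),$$
the last two in $L^2_{\rm loc}$. The function $\phi$ is even, and $j_\ell^2\to\theta:=v(x)/d!>0$ locally uniformly.

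By (6), $\theta\int\phi^2\le1$. Lemma 2(iv) shows that the expectation of this quantity is $1$, so it equals $1$ almost surely. Local convergence together with convergence of norms now gives, for every $R$,
$$\phi_\ell j_\ell\to\sqrt\theta\,\phi\ \text{ in }L^2(\mathbf R^d),\qquad k_\ell(s,s')j_\ell(s')\to\sqrt\theta\,\phi(s'-s)\ \text{ in }L^2(\{|s|\le R\}\times\mathbf R^d).\tag{7}$$
Passing to the limit in (6) yields $\theta\,\phi*\phi=\phi$. Use the Fourier transform with kernel $e^{-2\pi i\langle s,t\rangle}$. Then $\theta\hat\phi=\mathbf 1_\Omega$ for a symmetric set $\Omega$ of measure $\theta$.

*Step 2: doubling the degree.* The function $\Phi=\hat\phi*\hat\phi$ is the Fourier transform of $\phi^2$. It is continuous, bounded and integrable, and it is positive at every sum of two density points of $\Omega$. By the Brunn–Minkowski inequality, $\{\Phi>0\}$ contains a symmetric set $\Omega'$ of measure $2^d\theta$.

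Define $\psi$ by $\hat\psi=\mathbf 1_{\Omega'}/|\Omega'|$. Then $\psi(0)=1$, $|\psi|\le1$ and $\theta\int\psi^2=2^{-d}$.

There are real functions $\chi\in C_c(\mathbf R^d)$ for which $\hat\chi\Phi$ is arbitrarily close to $\hat\psi$ in $L^1\cap L^2$. To find them, approximate $\hat\psi\mathbf 1_{\{\Phi\ge\epsilon\}}/\Phi$ by $\hat\chi$ in $L^2$, with $\epsilon$ small. For each such $\chi$, the function
$$F(x')=\int\chi(s)\,k(x_\ell+s/\ell,x')^2ds$$
belongs to $\Pi_{2\ell}/\omega^2$. By (7) and $|k|\le1$, we have $F(x_\ell)\to(\chi*\phi^2)(0)$ and $F(x_\ell+\cdot/\ell)j_\ell\to\sqrt\theta\,\chi*\phi^2$ in $L^2$.

For almost every outcome, a diagonal choice therefore gives $F_\ell\in\Pi_{2\ell}/\omega^2$ with
$$F_\ell(x_\ell)\to1,\qquad F_\ell(x_\ell+\cdot/\ell)j_\ell\to\sqrt\theta\,\psi\ \text{ in }L^2,\qquad N\|F_\ell\|^2_{L^2(v)}\to1.\tag{8}$$
The last limit uses $N/D\to2^d$.

*Step 3: the kernel of the doubled space.* Since $|F_\ell(x_\ell)|\le|\xi(x_\ell)|\,\|F_\ell\|_{L^2(v)}$, (8) implies $\liminf|\xi(x_\ell)|^2/N\ge1$ almost surely. These variables have mean $1$, so they converge to $1$ in $L^1$. They converge almost surely along a further subsequence.

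Put $K_\ell=\langle\xi(x_\ell),\xi(\cdot)\rangle/N$. Then
$$N\|K_\ell-F_\ell\|_{L^2(v)}^2=|\xi(x_\ell)|^2/N-2F_\ell(x_\ell)+N\|F_\ell\|^2_{L^2(v)}\to0.$$
For $q\ge2$ we have $\min\{1,|K_\ell|\}^q\le K_\ell^2$. Generalized dominated convergence and (8) give
$$N\int\min\{1,|K_\ell|\}^qv\ \to\ |\Omega'|\int|\psi|^q\le(e/q)^{d/2}.\tag{9}$$
The last step is Beckner's inequality [2],
$$\|\psi\|_q\le\big(q'^{1/q'}/q^{1/q}\big)^{d/2}\|\hat\psi\|_{q'},\qquad q'=q/(q-1),$$
combined with $q'^{\,q-1}\le e$.

Choose $\beta\in(1,1.1]$ with $\beta^{d^{20}}\le3/2$. Let $X_\ell$ be the set of values of $x_\ell$ for which $|\xi(x_\ell)|^2/N\in[1/\beta,\beta]$ and the left side of (9) is at most $\frac43(e/q)^{d/2}$ for the three exponents in (5). The subsequence argument shows that $v(X_\ell)\to1$.

For $x_\ell,x'\in X_\ell$, the inner product of the normalized features has absolute value at most $\beta\min\{1,|K_\ell(x')|\}$. This and $\int\xi\xi^Tv=I$ give (5). ∎

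Below, $d_0$ is a sufficiently large absolute constant and $\mu=e^{-d/100}$.

**Lemma 4.** *Let $d\ge d_0$. Let $u_1,\dots,u_n$ be independent copies of a spread vector, with $1\le\alpha:=n/N\le e^{d/10^4}$. There are a set $S=S_0\sqcup S_1\subset\{1,\dots,n\}$ and an $S\times S$ matrix $B$, with column blocks $B_0,B_1$ indexed by $S_0,S_1$, such that $\mathbf E(n-|S|)\le d^{-5d}n$ and the following hold. All these objects depend only on the $u_i$.*

*(a) For every $c\in\mathbf R^S$ there is $w$ with $|w|\le e^d|c|$ and $(\langle w,u_i\rangle)_{i\in S}=(I+B)c$.*

*(b) The matrix $B_0$ has operator norm at most $50\alpha$, entries of absolute value at most $50\mu$, and rows of squared length at most $2500\alpha$.*

*(c) The rows of $B_1$ have length at most $e^{-d/200}$.*

*Proof.* Put $r=\lceil\sqrt d\rceil$ and $\delta=d^{-11}$.

*Step 1: consequences of (5).* For $|w|\le1$, for subspaces $V$ of dimension at most $r$, and for each $j$, we claim that
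$$\mathbf P\{|\langle u,w\rangle|\ge\mu/d\}\le e^{-d/10}/n,\tag{10}$$
$$\mathbf P\{\operatorname{dist}(u,V)\le\delta\}\le d^{-8d}/n,\tag{11}$$
$$\mathbf P\Big\{\sum_l\langle u_j,u_l\rangle^2>49\alpha\Big\}\le2d^{-6d}.\tag{12}$$

For (10), let $E=\{|\langle u,w\rangle|\ge t\}$. Introducing an independent copy of $u$ and applying Hölder's inequality, we get
$$t^2\mathbf P(E)^2\le\big|\mathbf E[\mathbf 1_E\operatorname{sgn}\langle u,w\rangle\,u]\big|^2\le\mathbf P(E)^{7/4}\big(3(e/4)^{d/2}/N\big)^{1/4}.$$
Thus $\mathbf P(E)\le3t^{-8}(e/4)^{d/2}/N$. Take $t=\mu/d$ and note that $\frac12\log(4/e)>0.19$.

For (11), the unit vectors within $\delta$ of $V$ are covered by $(3/\delta)^r$ balls of radius $2\delta$. Two points of $\mathcal U$ in one ball have inner product at least $1-1/(2q)$, where $q=d^{20}$. By (5), each ball has probability at most $6(e/d^{20})^{d/2}/N$. Summing over the balls gives (11).

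For (12), the exponent $q=\sqrt d$ gives $n\mathbf P\{|\langle u_j,u_l\rangle|>1/d\mid u_j\}\le d^{-d/6}$ for $l\neq j$. So $36$ or more such indices occur with probability at most $d^{-6d}$. The terms of size at most $d^{-2}$ have total conditional mean at most $2\alpha$. By Chernoff's inequality, their sum exceeds $12\alpha$ with probability at most $2^{-12d^2}$. This proves (12).

*Step 2: a sparse graph.* Let $U$ be the matrix with rows $u_i^T$, and set
$$W=(I+U^TU/\alpha)^{-1},\qquad H=UWU^T.$$
Then $0\preceq H\preceq\alpha I$, $H_{ii}\le1$ and $\sum_jH_{ij}^2\le\alpha$. Join distinct indices, writing $i\sim j$, when $|H_{ij}|>\mu$.

Fix an index set $A$ with $|A|\le d$. Let $W_A$ be defined like $W$ with the rows in $A$ omitted, and put $M=(\langle u_i,W_Au_j\rangle)_{i,j\in A}$. The Woodbury identity gives $H_{AA}=M(I+M/\alpha)^{-1}$.

By the resolvent identity, this map is $1$-Lipschitz in operator norm on positive semidefinite matrices. It also preserves block diagonality. Hence, for any cut of $A$, the entries of $H$ across the cut are at most $d$ times the largest entry of $M$ across it, in absolute value.

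Take a maximum spanning tree of $A$ for the weights $|M_{ij}|$. Each tree edge is the heaviest across the cut it defines, so
$$|H_{ij}|\le d\,|M_e|\quad\text{for every edge $e$ on the tree path from $i$ to $j$.}\tag{13}$$

We will sum over all possible trees and integrate the vertices from the leaves to the root. The contraction $W_A$ is independent of $(u_i)_{i\in A}$. Thus, for the edge $e$ joining a vertex to its parent, a factor $\mathbf 1\{|M_e|\ge\mu/d\}$ contributes at most $e^{-d/10}/n$ by (10). A factor $M_e^2$ contributes at most $2\alpha/n$ by (5).

*Step 3: deleting indices.* Let $A(i)$ be the component of $i$, and let $J$ be the union of the components with between $2$ and $r$ vertices. Delete $i$ in each of the following cases.

1. $|A(i)|>r$.
2. $|A(i)|\le r$, and the event in (12) occurs for some $j\in A(i)$.
3. $|A(i)|\le r$, and the Gram determinant of $(u_j)_{j\in A(i)}$ is less than $\delta^{2r}$.
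4. $\sum_{j\in J\setminus A(i)}H_{ij}^2>2r^2\mu^2$.

In case 1, $i$ belongs to a connected set of exactly $r+1$ vertices. By (13), all edges of its tree have weight at least $\mu/d$. The probability of this case is therefore at most $(re^{-d/10})^r$.

Case 2 deletes an expected fraction at most $2rd^{-6d}$, by (12).

In case 3, list the component so that every vertex follows its tree parent. The determinant is the product of the squared distances of the vectors from the spans of their predecessors, so one distance is less than $\delta$. Use (11) for that vertex and (10) for the other nonroot vertices. Summing over sizes, lists, parents and the position of that vertex bounds the expected deleted fraction by $r^{r+3}d^{-8d}$.

In case 4, each component contributes at most $r\mu^2$ to the sum. Choose $j_1,\dots,j_r$ successively from distinct components, together with a neighbor $j_s'$ of each. This gives
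$$Z_i:=\sum\ \prod_{s=1}^rH_{ij_s}^2\mathbf 1\{j_s\sim j_s'\}\ge(r^2\mu^2)^r,$$
where the sum runs over all tuples of $2r$ distinct indices other than $i$.

For one tuple, apply (13) to the set consisting of $i$ and the tuple, with the tree rooted at $i$. Let $e(j)$ be the edge from $j$ to its parent. If $j_s'$ is not an ancestor of $j_s$, then
$$H_{ij_s}^2\mathbf 1\{j_s\sim j_s'\}\le d^2M_{e(j_s)}^2\mathbf 1\{|M_{e(j_s')}|\ge\mu/d\}.$$
If it is an ancestor, the same holds with the two edges interchanged. There are at most $d^{2r}$ trees and $2^r$ such choices, so $\mathbf EZ_i\le(4d^4\alpha e^{-d/10})^r$. By Markov's inequality, case 4 has probability at most $e^{-dr/20}$.

For $d\ge d_0$, the four bounds sum to at most $d^{-5d}$.

*Step 4: the matrix.* Let $S$ be the set of remaining indices, let $S_0$ consist of those isolated in the original graph, and let $S_1=S\cap J$. Let $\Delta$ be the block diagonal part of $H_{SS}$ along the original components, and put
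$$B=(H_{SS}-\Delta)\Delta^{-1}.$$

The Gram matrix of a component that meets $S$ has unit diagonal and determinant at least $\delta^{2r}$. By the arithmetic–geometric mean inequality, its least eigenvalue is at least $\delta^{2r}/e$. For a unit vector $c$ supported on one block $A$, and $w=\sum_jc_ju_j$, the Cauchy–Schwarz inequality and case 2 give
$$c^THc=w^TWw\ge\frac{|w|^4}{w^TW^{-1}w}\ge\frac{|w|^4}{50|A|}.$$
Hence $\Delta_{jj}\ge1/50$ on $S_0$, and $\|\Delta^{-1}\|\le450r\delta^{-4r}=e^{o(d)}$.

Part (b) follows from $\|H_{SS}-\Delta\|\le\alpha$ and Step 2. Part (c) follows from case 4. For (a), take $w=WU_S^T\Delta^{-1}c$, where $U_S$ consists of the rows in $S$, and use $\|WU^T\|\le\sqrt\alpha$. ∎

**Lemma 5.** *There are absolute constants $C_1,p_0>0$ with the following property. Let $d\ge d_0$, $e^{-d/10^4}\le p\le p_0$ and*
$$1\le n/N\le\big(C_1p\log(1/p)\big)^{-1}.$$
*Let $u_1,\dots,u_n$ be independent copies of a spread vector. Independently of them, let $\zeta_i\in\{0,\pm1\}$ be independent with $\mathbf P\{\zeta_i=1\}=\mathbf P\{\zeta_i=-1\}=p$. Then there is a random vector $w$ with $|w|\le e^{2d}\sqrt n$ and*
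$$\mathbf E\,\#\{i:|\langle w,u_i\rangle-\zeta_i|>1/4\}\le d^{-3d}n.$$

*Proof.* We choose $C_1\ge50$ first, then $p_0\le1/12800$ so small that $C_1p_0\log(1/p_0)\le1/4$, and finally $d_0$. Condition on the $u_i$ and apply Lemma 4. Put $Q=1/p$, so that $\|B_0\|\le Q$.

With independent $V_i$ uniform on $[0,1]$, write $\zeta_i=\zeta_iV_i+\zeta_i(1-V_i)$. The two summands have the same law. It suffices to approximate each of the two vectors within $1/8$ and add the results.

Let $Y\in\mathbf R^S$ be either vector. Its law is that of $(\Theta(G_i))_{i\in S}$, where $G$ is standard Gaussian and $\Theta$ is the odd function with
$$\Theta(t)=\big(1-\mathbf P\{G_i>t\}/p\big)_+,\qquad t\ge0.$$
The function $\Theta$ is $Q$-Lipschitz. We will use the Maurey–Pisier inequality [20]: for Lipschitz $F$ and $q\ge2$,
$$\|F(G)-\mathbf EF(G)\|_q\le2\sqrt q\,\big\||\nabla F(G)|\big\|_q.\tag{14}$$

*The iteration.* Let $\tau_t=2^{-t-4}$ and $T=\lceil\log d/\log Q\rceil$, so that $d\le Q^T\le dQ$. Define vectors indexed by $S_0$ through
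$$c^0=Y_{S_0},\qquad F^t=(B_0c^{t-1})_{S_0},\qquad c^t_j=-\operatorname{sgn}(F^t_j)(|F_j^t|-\tau_t)_+.$$
As functions of $G$, both $F^t$ and $c^t$ are odd and $Q^{t+1}$-Lipschitz. Set
$$c_{S_0}=\sum_{t=0}^Tc^t,\qquad c_{S_1}=Y_{S_1}-(B_0c_{S_0})_{S_1}.$$
Since $|F^t_j+c^t_j|\le\tau_t$, for every $i\in S$ we have
$$|((I+B)c-Y)_i|\le\tfrac1{16}+|F_i^{T+1}|+|(B_1c_{S_1})_i|,\tag{15}$$
where the middle term is absent for $i\in S_1$.

*The middle term.* Let $\epsilon_t=\max_j\|(|F_j^t|-\tau_t/2)_+\|_2$. We claim that
$$\epsilon_t\le Q^{-10(t+1)}\qquad(1\le t\le T).$$

The variable $F_j^1$ is a sum of independent centered terms bounded by $50\mu\le1/(C_1\log Q)$. Its variance is at most $2500\alpha p\le2500/(C_1\log Q)$. Bernstein's inequality gives $\mathbf P\{|F_j^1|>s\}\le2Q^{-c_1C_1s}$ for $s\ge1/64$, with an absolute $c_1>0$. Integrating proves the claim for $t=1$ when $C_1$ is large enough.

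Suppose the claim holds for some $t\le T$. Fix $i\in S_0$ and put
$$Z=\Big(\sum_{j\in S_0}B_{ij}^2(|F_j^t|-\tau_t/2)_+^2\Big)^{1/2}.$$
Then $\mathbf EZ\le Q\epsilon_t$, and $Z$ is $50\mu Q^{t+1}$-Lipschitz. The chain rule gives, almost everywhere,
$$|\nabla F_i^{t+1}|\le Q^{t+1}\Big(\sum_{j\in S_0}B_{ij}^2\mathbf 1\{|F_j^t|>\tau_t\}\Big)^{1/2}\le\frac{2Q^{t+1}}{\tau_t}Z.$$
Apply (14) first to $Z$ and then to the centered variable $F_i^{t+1}$. Since $400/\tau_t\le Q^t$, we obtain
$$\|F_i^{t+1}\|_q\le qQ^{2t+2}(\epsilon_t+\mu Q^t)\le2qQ^{-8(t+1)}.\tag{16}$$
The second inequality uses $Q^{11T+10}\le d^{11}Q^{21}\le1/\mu$.

Now $(|s|-\tau/2)_+\le s^2/(2\tau)$. Thus (16) with $q=4$ gives
$$\epsilon_{t+1}\le32Q^{-16(t+1)}/\tau_{t+1}\le Q^{-15(t+1)}\le Q^{-10(t+2)},$$
which proves the claim. Taking $t=T$ and $q=d$ in (16), we get
$$\mathbf P\{|F_i^{T+1}|>1/32\}\le(64d^{-7})^d\le d^{-6d}.$$

*The last term.* The map $G\mapsto c_{S_1}$ is odd and $3dQ^3$-Lipschitz. By Lemma 4(c), $(B_1c_{S_1})_i$ is centered and $e^{-d/300}$-Lipschitz. By (14) with $q=d$, its absolute value exceeds $1/32$ with probability at most $d^{-6d}$.

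So (15) exceeds $1/8$ with probability at most $2d^{-6d}$. Also $|c|\le5dQ^2\sqrt n$, because $|Y|\le\sqrt n$. Apply Lemma 4(a), add the vectors for the two summands, and count the indices outside $S$ as exceptions. ∎

These lemmas give the approximation estimate.

**Proposition 2.** *(i) If $a>0$, $b^d>\mathcal R^*$ and $K=1$, then $\mathcal D(m)\to0$.*

*(ii) Let $d\ge d_0$, $\max\{\mathcal R^*,e^{-d/10^4}\}\le p\le p_0$ and $\kappa=C_1p\log(1/p)$. For $a=(5\kappa)^{1/d}$ and $b=2d^{-2}$, there is $K$, independent of $m$, such that $\limsup_m\mathcal D(m)\le d^{-d}$.*

*Proof.* Polynomials are dense in $L^1(\rho_X)$. For every $\epsilon>0$ there is thus a fixed polynomial $P_0$ with $\rho_X\{f_cP_0<1/2\}<\epsilon$. Part (i) follows by taking $P=P_0$ and applying the law of large numbers.

For (ii), take $\epsilon=d^{-2d}$. Let
$$\nu(dx)=\mathbf P\{y\ne f_c(x)\mid x\}\,\rho_X(dx).$$
The measure $\rho_X+\nu/p$ has mass at most $2$; let $v_0$ be its normalized density. Choose $v$ as above with $\|v-v_0\|_1\le\epsilon$.

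Put $n=4m$ and $\ell=\lceil(4\kappa)^{1/d}L_m/2\rceil$. For large $m$ we have $\kappa\le N/n\le1$. Moreover, the density $v_\ell$ of $v$ conditioned on $X_\ell$ satisfies $\|v_\ell-v_0\|_1\le2\epsilon$.

Draw $n$ auxiliary points $x_i'$ from $v_\ell$, with independent marks $\zeta_i$ as in Lemma 5. Let $\lambda$ be the law of $(x,\mathbf 1\{y\ne f_c(x)\})$, and let $\lambda'$ be that of $(x',\mathbf 1\{\zeta=1\})$. Since $\lambda\le3v_0\otimes\mathrm{Bernoulli}(p)$, the measure $\min\{\lambda,3\lambda'\}$ has mass $s\ge1-6\epsilon$.

Rejection sampling extracts independent draws from the normalization of this measure. It yields $\mathrm{Bin}(m,s)$ draws from the real sample and $\mathrm{Bin}(4m,s/3)$ from the auxiliary one. We can therefore couple the samples so that, with probability tending to $1$, all but $7\epsilon m$ real inputs occur among the auxiliary ones, with $\zeta=1$ exactly when $y\ne f_c(x)$.

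Apply Lemma 5 to $u_i=\xi(x_i')/|\xi(x_i')|$, and define
$$P=P_0\,\omega^2\big(1-2\langle w,\xi\rangle/\sqrt N\big).$$
This is a polynomial of degree at most $2\ell+\deg P_0\le aL_m$ for large $m$. By Markov's inequality, with probability at least $1-d^{-d}$ there are at most $4\epsilon m$ exceptional indices in Lemma 5. At every other auxiliary point, the last factor of $P$ is at most $-0.4$ if $\zeta=1$ and at least $0.4$ otherwise.

By Lemma 1, there is a fixed $t>0$ such that, with probability tending to $1$, at most $\epsilon m$ real inputs have $\omega^2<t^{2\ell}\|\omega^2\|_\infty$. Likewise, at most $\epsilon m$ have $f_cP_0<1/2$. Altogether, with probability at least $1-d^{-d}-o(1)$,
$$y_iP(x_i)\ge0.2\,t^{2\ell}\|\omega^2\|_\infty$$
for all but $13\epsilon m\le b^dm$ indices.

Finally, $|X_\ell|\ge1/(2\|v\|_\infty)$ for large $m$. Lemma 1 with $E=X_\ell$ gives
$$\|P\|_\infty\le(8d\|v\|_\infty)^{aL_m}\|P_0\|_\infty\|\omega^2\|_\infty(1+3|w|).$$
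Since $\ell=O(L_m)$ and $\log(1+3|w|)=O(\log m)$, a fixed $K$ suffices. ∎

### 3.3 Sample error estimation

**Proposition 3.** *$\mathcal S(m)\to0$ as $m\to\infty$.*

*Proof.* Fix $0<a'<a''$ and $\epsilon>0$. Put $L=\lceil a''L_m\rceil$ and $D=\dim\Pi_L$, so that $D/m\to(a'')^d$. We will show that
$$\mathbf P\{\Lambda_{\mathbf z}\le a',\ |S_{\mathbf z}|>D+\epsilon m\}\to0.\tag{17}$$
Since $|S_{\mathbf z}|\le m$, applying (17) on a finite, arbitrarily fine grid of values $a'\in(0,1]$ proves the proposition.

Differentiating the reproducing identity in a unit direction gives
$$|\partial^jf(x)|\le\|f\|_\sigma\,\sigma^{-j}\sqrt{(2j)!/j!}.$$
On $\{\Lambda_{\mathbf z}\le a'\}$, the Taylor polynomial $P\in\Pi_L$ of $f_{\mathbf z}$ at $0$ therefore satisfies
$$\|f_{\mathbf z}-P\|_\infty\le\|f_{\mathbf z}\|_\sigma\frac{(2\sqrt d/\sigma)^{L+1}}{\sqrt{(L+1)!}}\le\exp\{-\tfrac12(a''-a'-o(1))L_m\log L_m\}.$$
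For any fixed $t\in(0,1)$, this is at most $t^L/(D+1)$ for large $m$.

For each index set $A$ whose evaluation functionals are linearly independent on $\Pi_L$, let $P_A\in\Pi_L$ be the interpolant of $(x_i,y_i)_{i\in A}$ with the shortest coefficient vector.

Choose $A\subset S_{\mathbf z}$ to index a basis of maximal volume for the span of the evaluation functionals of the support vectors. Then $|A|\le D$. By Cramer's rule, each of these functionals has coefficients of absolute value at most $1$ in that basis. Applying this to $P_A-P$ gives
$$|P_A(x_j)-y_j|\le t^L\qquad(j\in S_{\mathbf z}).$$

With probability tending to $1$, the sample contains both labels. So then does $S_{\mathbf z}$, because $G_\sigma>0$. In that case $\|P_A-1\|_\infty\ge1$ and $\|P_A+1\|_\infty\ge1$.

For fixed $A$, these two conditions depend only on the examples in $A$. Given those examples, Lemma 1 shows that each other input independently satisfies $\min_\pm|P_A\pm1|\le t^L$ with probability at most $8dc_0t$.

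A union bound over $A$ and over sets of $\lceil\epsilon m\rceil$ further indices bounds the probability in (17) by $4^m(8dc_0t)^{\epsilon m}+o(1)$. This tends to $0$ when $t$ is small enough. ∎

### 3.4 Hypothesis error estimation

We now turn a polynomial that separates most of the sample into a feasible function for (1).

**Proposition 4.** *For all fixed $a,b,K,\varepsilon>0$, we have $\mathcal P(m)\to0$.*

*Proof.* For an index set $A$ of size $k\ge1$, put $n_A=\lfloor(d!\,k)^{1/d}\rfloor$. Since $\dim\Pi_{n_A}>k$, we can choose $q_A\in\Pi_{n_A}$ that vanishes at $(x_i)_{i\in A}$, depends measurably only on those points, and has $\|q_A\|_\infty=1$. Set
$$J(A,t)=\{j\notin A:|q_A(x_j)|\le t^{n_A}\}.$$

Fix $\beta>0$. There is a fixed $t_0\in(0,1)$ such that, with probability tending to $1$,
$$|J(A,t_0)|\le\beta m\quad\text{and}\quad|J(A,m^{-10})|\le|A|/2\qquad\text{for all }A\ne\emptyset.\tag{18}$$
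Indeed, by Lemma 1 and union bounds, the two failure probabilities are at most
$$4^m(4dc_0t_0)^{\beta m}\qquad\text{and}\qquad\sum_{k\ge1}m^k(4dc_0m^{-9})^{k/2}.$$
We work on the intersection of $\mathcal A$ and (18).

Given $m$ real numbers and $\tau>0$, some $s\in(0,\tau)$ is at distance at least $\tau/(2m+2)$ from all of them. Normalize the polynomial in $\mathcal A$ by $\|P\|_\infty=1$, and apply this observation to its sample values with $\tau=e^{-KL_m}$. The polynomial $P-s$ has absolute value at least $e^{-KL_m}/(2m+2)$ at every input. It has the wrong sign on a set $A_0$ with $|A_0|\le b^dm$.

We correct these signs recursively, taking $t_j=m^{-10}$ for $j\ge1$. If $A_j\neq\emptyset$, the same observation gives $s_j\in(0,t_j^{2n_{A_j}})$ such that $Q_j=q_{A_j}^2-s_j$ satisfies
$$\|Q_j\|_\infty\le1,\qquad\min_i|Q_j(x_i)|\ge t_j^{2n_{A_j}}/(2m+2).$$
On the sample, $Q_j$ is negative exactly on a disjoint union $A_j\sqcup A_{j+1}$, where $A_{j+1}\subset J(A_j,t_j)$. By (18), $|A_j|\le2^{1-j}\beta m$ for $j\ge1$. The recursion stops after $O(\log m)$ steps.

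The signs telescope, so $\tilde P=(P-s)\prod_jQ_j$ has the correct sign at every input. We have $\|\tilde P\|_\infty\le2$. With $C_d$ depending only on $d$, its degree is at most
$$L=\lceil(a+2b+C_d\beta^{1/d})L_m\rceil,$$
and its margin $\eta=\min_iy_i\tilde P(x_i)$ satisfies
$$\log(1/\eta)\le C_d\beta^{1/d}L_m\log L_m+O(L_m).$$

The functions $\sqrt{(2/\sigma^2)^{|\mathbf k|}/\mathbf k!}\;x^{\mathbf k}e^{-|x|^2/\sigma^2}$, indexed by multi-indices $\mathbf k$, form an orthonormal basis of $\mathcal H_\sigma$ [24]. Bernstein's polynomial growth inequality, applied in each variable, bounds $\tilde P$ by $2\cdot7^{dL}$ on the complex unit polydisc. By Parseval's identity, the same number bounds the length of its coefficient vector.

The function $\eta^{-1}\tilde P(x)e^{(d-|x|^2)/\sigma^2}$ is feasible for (1). Therefore
$$\log\|f_{\mathbf z}\|_\sigma\le\tfrac12L\log L+O(L)+\log(1/\eta).$$
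It follows that $\Lambda_{\mathbf z}\le a+2b+3C_d\beta^{1/d}+o(1)$. Choose $\beta$ with $3C_d\beta^{1/d}<\varepsilon$. ∎

### 3.5 Risk analysis

*Proof of Theorem 1.* Propositions 1 and 3 give (2). Let $\mathcal E$ denote the left side of (3). Propositions 1 and 4 show that, for every $a,b,K>0$,
$$\mathcal E\le(a+2b)^d+\limsup_m\mathcal D(m).\tag{19}$$

First use Proposition 2(i), letting $a\downarrow0$ and $b^d\downarrow\mathcal R^*$. This gives $\mathcal E\le2^d\mathcal R^*$.

Next put $p=\max\{\mathcal R^*,e^{-d/10^4}\}$. If $d<d_0$ or $p>p_0$, the first bound in (3) follows from $\mathcal E\le1$ by enlarging $C$. Otherwise, use Proposition 2(ii). Since $\kappa\ge p\ge e^{-d/10^4}$, we have $a\ge1/2$, and (19) gives
$$\mathcal E\le5\kappa(1+8/d^2)^d+d^{-d}\le6C_1p\log(1/p)+d^{-d}\le C\mathcal R^*\log(e/\mathcal R^*)+Ce^{-cd}.$$

Finally, if $2^d\sqrt{\mathcal R^*}\le1$, then $\mathcal E\le2^d\mathcal R^*\le\sqrt{\mathcal R^*}$. Otherwise $e^{-cd}\le(\mathcal R^*)^{c/\log4}$, and the first bound applies. In both cases $\mathcal E\le C(\mathcal R^*)^\gamma$ with $\gamma=\min\{1/2,c/\log4\}$, after enlarging $C$. ∎
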